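\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\Hc}{\mathcal H}\newcommand{\Lc}{\mathcal L}\newcommand{\Gc}{\mathcal G}
\newcommand{\Kc}{\mathcal K}\newcommand{\Rc}{\mathcal R}\newcommand{\Jc}{\mathcal J}
\newcommand{\Tc}{\mathcal T}\newcommand{\Ac}{\mathcal A}\newcommand{\Ec}{\mathcal E}
\newcommand{\As}{\mathscr A}\newcommand{\Bs}{\mathscr B}\newcommand{\Ss}{\mathscr S}
\newcommand{\Ms}{\mathscr M}\newcommand{\Ns}{\mathscr N}\newcommand{\Ws}{\mathscr W}
\newcommand{\Bf}{\mathfrak B}\newcommand{\Rf}{\mathfrak R}
\newcommand{\gf}{\mathfrak g}\newcommand{\sfr}{\mathfrak s}
\newcommand{\cf}{\mathfrak c}\newcommand{\hf}{\mathfrak h}
\newcommand{\Cb}{\mathbb C}\newcommand{\Rb}{\mathbb R}\newcommand{\one}{\mathbf 1}
\newcommand{\dmin}{d_{\min}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\alg}{alg}\DeclareMathOperator{\Span}{span}
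\DeclareMathOperator{\ran}{ran}\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\spr}{spr}

\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}\newtheorem*{assumption}{Assumption (P)}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{Smallest exact quantum filters: reversible reductions, and\\
perfect homodyne detection with a faithful stationary state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grigoletto, Pellegrini and Ticozzi proved that a finite-dimensional quantum filter can be reduced, exactly and in Belavkin form, to the algebra generated by its observable space. Their filter need not be the smallest one, and we find the smallest one in two settings. In both, the reduced filter is initialized by a quantum channel and must reproduce the outputs and the law of the record for every initial state. For arbitrary jump-diffusion filters, we obtain a reduction onto the $C^*$-envelope of the observable space and prove it optimal among reversible reductions. For perfect homodyne detection with a faithful stationary state, we determine the least Hilbert dimension among all exact reductions, as a minimum over representations of a compact Lie algebra. In this second class the least dimension is at most $c^\kappa$, where $\kappa$ is the dimension of the minimal linear filter and $c$ is universal, and it can equal $2^{\lfloor\kappa/2\rfloor}$. The earlier construction has unbounded size there already for $\kappa=6$. For a non-demolition measurement of $N$ spins, the dimension drops from $2^N$ to $N+1$.
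\end{abstract}

\section{Introduction}

A quantum filter turns the record of a continuous measurement into an estimate of the state of the measured system \cite{Bel,BvHJ,BG}. Its cost grows quickly with the dimension of the system, while applications such as feedback often use only a few conditional expectations. One would therefore like to run a smaller filter that returns the same expectations and still describes a quantum system.

Grigoletto, Pellegrini and Ticozzi \cite{GPT} gave a general way to do this, building on algebraic reductions of unconditional dynamics \cite{GT,GTTV}. They identify the operator space $\Ss$ that carries the minimal linear filter. Their main result, \cite[Theorem 4]{GPT}, produces an exact quantum filter on the algebra $\alg(\Ss)$. They suggest that this algebra may be the best choice, and point out that necessary conditions for a physical reduction are lacking. In this work we construct smaller filters and prove matching lower bounds.

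The algebraic method has since been extended to controlled dynamics \cite{GVT} and to approximate reductions \cite{GSTV}, and the linear reduction has been applied to error correction \cite{GCM}. Another line of work seeks low-dimensional nonlinear parametrizations, which need not be quantum filters \cite{SER,Em}. For positive linear systems, reductions by positive projections are characterized in \cite{CGTF}. The existence of quantum realizations of a discrete-time process is studied in \cite{MW,FLW}. The work closest to our first theorem is that of Bluhm, Rauber and Wolf \cite{BRW}, who compress a state relative to a fixed set of observables, without dynamics. Our second theorem uses the Lie algebra that Amini and Gough \cite{AG} attach to complete homodyne detection.

\medskip\noindent\emph{Exact reductions.}
All systems are finite-dimensional, and the \emph{size} of a filter is the dimension of its Hilbert space. An exact reduction consists of a second quantum filter, driven by the same record, and a channel that supplies its initial state. For every initial state it must reproduce the outputs and the law of the record. These are the properties that the filter of \cite{GPT} has. We write $\dmin$ for the least size of an exact reduction, and $\kappa=\dim\Ss$.

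\medskip\noindent\emph{Reversible reductions.}
A reduction is reversible if a channel in the opposite direction also preserves the outputs. This includes every exact reduction obtained by factoring a completely positive, trace-preserving projection into two channels, and so includes that of \cite{GPT}. Theorem \ref{thm:env} applies to all jump-diffusion filters. It gives an exact reduction onto the $C^*$-envelope of $\Ss$, which is a quotient of $\alg(\Ss)$, and shows that the algebra of every reversible reduction contains a copy of this envelope.

\medskip\noindent\emph{Perfect homodyne detection.}
Irreversible reductions can be much smaller. Suppose that every noise channel is observed by homodyne detection and that there is a faithful stationary state. The latter holds automatically when the measurement operators are self-adjoint. Our main result, Theorem \ref{thm:main}, then states that
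\[
\dmin=\min\Big\{\sum_k f_k\dim\pi_k\ :\ \Ms_{kl}\text{ is contained in }\pi_k\otimes\overline{\pi_l}\text{ for all }k,l\Big\}.
\]
The $f_k$ are the block sizes of an algebra that depends on the measurement but not on the observables. The $\Ms_{kl}$ are representations of a compact Lie algebra, read off from $\Ss$, and the minimum runs over unitary representations $\pi_k$ of that Lie algebra. The lower bound assumes no relation between the coefficients of the two filters, and it allows the reduced filter to contain unmonitored noise.

\medskip\noindent\emph{Linear dimension and quantum size.}
Under the same assumptions, Theorem \ref{thm:growth} shows that $\dmin\le c^\kappa$, whatever the dimension of the original system, and that exponential growth does occur. With counting measurements, no bound in terms of $\kappa$ exists (Proposition \ref{prop:count}). The examples of Section \ref{sec:ex} show that Theorems \ref{thm:env} and \ref{thm:main} each improve on \cite{GPT} by an unbounded factor.

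\section{Notation and problem setting}\label{sec:setting}

We write $\Bf(\Hc)$ for the operators on $\Hc$ and $\Bf(\Hc,\Hc')$ for those from $\Hc$ to $\Hc'$. A channel is a completely positive (CP) trace-preserving map, and UCP means unital and CP. Adjoints of superoperators refer to the Hilbert--Schmidt product. We put $\Ad V(X)=VXV^*$ and denote the spectral radius by $\spr$.

A \emph{quantum filter} $\Sigma$ is defined on an algebra $\As=\bigoplus_k\Bf(\Hc_k)$, acting on $\Hc=\bigoplus_k\Hc_k$. Its size is $\dim\Hc$. Its data are a Hamiltonian $H\in\As$, homodyne operators $D_1,\dots,D_p\in\As$, CP maps $\Kc_0,\dots,\Kc_q$ on $\As$, and Hermitian observables $O_0=\one,O_1,\dots,O_r\in\As$. The map $\Kc_0$ describes unmonitored noise, and the others describe $q$ counters. Put $\Gc_j(\rho)=D_j\rho+\rho D_j^*$ and
\[
\Lc(\rho)=-i[H,\rho]+\sum_{j=1}^p\Big(D_j\rho D_j^*-\tfrac12\{D_j^*D_j,\rho\}\Big)
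+\sum_{j=0}^q\Big(\Kc_j(\rho)-\tfrac12\{\Kc_j^*(\one),\rho\}\Big).
\]
Under a reference probability $\mathbb Q$, let $Y^j$ and $N^j$ be independent standard Wiener and Poisson processes. The unnormalized state $\tau_t=\Ac_t(\rho_0)$ solves
\begin{equation}\label{eq:zakai}
d\tau_t=\Lc(\tau_{t-})\,dt+\sum_{j=1}^p\Gc_j(\tau_{t-})\,dY^j_t+\sum_{j=1}^q\big(\Kc_j(\tau_{t-})-\tau_{t-}\big)(dN^j_t-dt).
\end{equation}
The propagator $\Ac_t$ is CP, and its $\mathbb Q$-expectation is $e^{t\Lc}$. The physical law of the record has density $\tr\tau_t$, and the outputs are $\tr[O_a\tau_t]/\tr\tau_t$; see \cite{BG,GPT}. The original filter is always defined on the whole of $\Bf(\Hc)$.

\begin{definition}\label{def:red}
An \emph{exact reduction} of $\Sigma$ is a quantum filter $\check\Sigma$ on an algebra $\check\As$, with the same $p,q,r$, together with a channel $\Rc:\Bf(\Hc)\to\check\As$, such that
\[
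\tr[O_a\Ac_t(\rho_0)]=\tr[\check O_a\check\Ac_t\Rc(\rho_0)]\qquad\mathbb Q\text{-a.s.}
\]
for all states $\rho_0$, all $t\ge0$ and $a=0,\dots,r$. It is \emph{reversible} if there is also a channel $\Jc:\check\As\to\Bf(\Hc)$ for which the same identity holds with the roles of the two filters exchanged.
\end{definition}

The case $a=0$ says that the two records have the same law, or equivalently that the homodyne drifts and the counting intensities agree. The other cases then say that the outputs agree. So exactness is the conclusion of \cite[Theorem 4]{GPT}.

For a finite string $u$ of symbols from the list $\Lc,\Gc_1,\dots,\Gc_p,\Kc_1,\dots,\Kc_q$, let $\Tc_u$ be the corresponding product. The empty string gives the identity. The next lemma is a form of \cite[Lemma 1 and Proposition 1]{GPT}.

\begin{lemma}\label{lem:strings}
Fix operators $O,X$ for $\Sigma$ and $\check O,\check X$ for $\check\Sigma$. Then $\tr[O\Ac_t(X)]=\tr[\check O\check\Ac_t(\check X)]$ a.s.\ for all $t$ if and only if $\tr[O\Tc_u(X)]=\tr[\check O\check\Tc_u(\check X)]$ for all $u$.
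\end{lemma}
\begin{proof}
Consider the direct sum of the two equations \eqref{eq:zakai}. Suppose a linear functional vanishes along its solution. Taking the predictable quadratic variation, and then the drift, shows that its composition with each generator vanishes along the solution too. Iterate and set $t=0$. Conversely, the solution stays in the smallest subspace that contains the initial value and is invariant under the generators.
\end{proof}

Thus a reduction is exact if and only if
\begin{equation}\label{eq:exact}
\Rc^*\check\Tc_u^*(\check O_a)=\Tc_u^*(O_a)\qquad\text{for all }u,a,
\end{equation}
and a channel $\Jc$ reverses it if and only if
\begin{equation}\label{eq:rev}
\Jc^*\Tc_u^*(O_a)=\check\Tc_u^*(\check O_a)\qquad\text{for all }u,a.
\end{equation}
If $\Rc\Jc$ is the identity, as it is in \cite{GPT}, then \eqref{eq:exact} implies \eqref{eq:rev}.

The \emph{observable space} is $\Ss=\Span\{\Tc_u^*(O_a)\}$, denoted by $\Ns^\perp$ in \cite{GPT}. It contains $\one$ and is closed under adjoints. Its dimension $\kappa$ is that of the minimal linear filter \cite[Theorem 1]{GPT}.

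\section{Minimal reversible reductions}\label{sec:env}

\subsection{Properties of completely positive projections}

The support of a UCP map $\Ec$ is the smallest projection $P$ with $\Ec(P)=\one$. The following fact goes back to Arveson \cite{Arv} and to Choi and Effros \cite{CE}. The Appendix recalls its proof.

\begin{lemma}\label{lem:idem}
Let $\Ec$ be an idempotent UCP map on a finite-dimensional $C^*$-algebra, with support $P$. Then $P$ commutes with $\ran\Ec$, and $P\ran\Ec$ is a $*$-algebra with unit $P$. The map $X\mapsto PX$ is a bijection from $\ran\Ec$ onto this algebra, with inverse $\Ec$.
\end{lemma}

We also use that a UCP map between $C^*$-algebras with a UCP inverse is a $*$-isomorphism. This follows from the Schwarz inequality applied to both maps.

\subsection{Reduction onto the envelope}

Write the Wedderburn decomposition as $\alg(\Ss)=\bigoplus_{k=1}^K\Bf(\Hc_k)\otimes\one$. For $I\subseteq\{1,\dots,K\}$ let $\As_I=\bigoplus_{k\in I}\Bf(\Hc_k)$, and let $X\mapsto X_I$ be the quotient map from $\alg(\Ss)$ onto $\As_I$. The filter of \cite{GPT} retains all $K$ blocks.

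Call $I$ \emph{sufficient} if some UCP map $\varphi:\As_I\to\Bf(\Hc)$ satisfies $\varphi(X_I)=X$ for all $X\in\Ss$. The full set is sufficient, and so is every superset of a sufficient set. Sufficiency is a semidefinite feasibility problem in the Choi matrix of $\varphi$. Trying to delete each block in turn therefore finds an inclusion-minimal sufficient set with $K$ such tests. The resulting algebra $\As_I$ is the $C^*$-envelope of $\Ss$ \cite{Arv,Ham}. Testing blocks by semidefinite programming is the method of \cite{BRW}.

\begin{theorem}\label{thm:env}
Let $\Sigma$ be any quantum filter and let $I$ be an inclusion-minimal sufficient set.
\begin{enumerate}
\item $\Sigma$ has a reversible exact reduction on $\As_I$.
\item The algebra of every reversible exact reduction contains a $*$-subalgebra isomorphic to $\As_I$. Hence $\As_I$ has both the least size and the least dimension among such reductions.
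\item The set $I$ is unique.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For $k\in I$ fix a unit vector $g_k$ in the $k$th multiplicity space, and define an isometry $V_k:\Hc_k\to\Hc$ by $V_k\psi=\psi\otimes g_k$. The projection $Q=\one-\sum_{k\in I}V_kV_k^*$ commutes with $\Ss$. Define channels
\[
\Jc(\check\rho)=\sum_{k\in I}V_k\check\rho_kV_k^*,\qquad \Rc(Z)=\Jc^*(Z)+\varphi^*(QZQ).
\]
For $X\in\Ss$ we have $\Jc^*(X)=X_I$ and $\Rc^*\Jc^*(X)=(\one-Q)X+QXQ=X$. Put $\check O_a=\Jc^*(O_a)$, and put $\check\Tc=\Rc\Tc\Jc$ for each generator $\Tc$. Then $\check\Tc^*\Jc^*=\Jc^*\Tc^*$ on $\Ss$. Induction on the string gives \eqref{eq:rev}, and applying $\Rc^*$ gives \eqref{eq:exact}.

It remains to see that these generators define a quantum filter. Since $\Jc(\check\rho)Q=0=Q\Jc(\check\rho)$, every $Z\in\Bf(\Hc)$ satisfies
\[
\Rc(Z\Jc(\check\rho))=\Jc^*(Z)\check\rho,\qquad\Rc(\Jc(\check\rho)Z)=\check\rho\,\Jc^*(Z).
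\]
So the commutator, the anticommutators and the maps $\Gc_j$ keep their form, with $\check H=\Jc^*(H)$ and $\check D_j=\Jc^*(D_j)$. The map $\Rc\Kc_j\Jc$ is CP, and its adjoint sends $\one$ to $\Jc^*\Kc_j^*(\one)$. Finally, $\Rc(D_j\Jc(\check\rho)D_j^*)=\check D_j\check\rho\check D_j^*+\Ec_j(\check\rho)$, where
\[
\Ec_j(\check\rho)=\bigoplus_{k\in I}\sum_{l\in I,\,l\ne k}V_k^*D_jV_l\,\check\rho_l\,V_l^*D_j^*V_k+\varphi^*\big(QD_j\Jc(\check\rho)D_j^*Q\big)
\]
is CP. Taking traces gives $\Jc^*(D_j^*D_j)=\check D_j^*\check D_j+\Ec_j^*(\one)$. Hence $\Rc\Lc\Jc$ has the required form, with $\check\Kc_0=\Rc\Kc_0\Jc+\sum_j\Ec_j$.

(2) We first check the usual rigidity of the envelope: a UCP map on $\As_I$ that fixes $\Ss_I$ pointwise is the identity. The Ces\`aro limit $\Ec$ of its powers is an idempotent UCP map onto its fixed points. By Lemma \ref{lem:idem}, the support $P$ of $\Ec$ commutes with $\Ss_I$. So $P$ is central, and it is the unit of $\As_{I'}$ for some $I'\subseteq I$. The map $\varphi\Ec$ shows that $I'$ is sufficient, whence $P=\one$. The fixed points therefore form an algebra, which contains $\Ss_I$ and so equals $\As_I$.

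Now take a reversible reduction on $\As'$ with channels $\Rc',\Jc'$, and put $\alpha=\Jc'^*\Rc^*$ and $\beta=\Jc^*\Rc'^*$. By \eqref{eq:exact} and \eqref{eq:rev}, $\beta\alpha$ fixes $\Ss_I$, so it is the identity. Thus $\alpha\beta$ is an idempotent UCP map on $\As'$. Let $P'$ be its support. By Lemma \ref{lem:idem}, $Y\mapsto P'\alpha(Y)$ maps $\As_I$ onto a $*$-subalgebra of $\As'$ with unit $P'$. This map is UCP and has the UCP inverse $\beta$, so it is a $*$-isomorphism.

(3) If the second reduction comes from another minimal set $I'$, rigidity applies to $\alpha\beta$ as well. Then $\alpha$ is a $*$-isomorphism with $\alpha(X_I)=X_{I'}$ on $\Ss$, and hence on $\alg(\Ss)$. The two quotient maps have the same kernel, so $I=I'$.
\end{proof}

\section{Minimal filters for perfect homodyne detection}\label{sec:main}

We now drop reversibility. Throughout this section the original filter satisfies the following condition.

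\begin{assumption}
There are no counters and no unmonitored noise, that is, $q=0$ and $\Kc_0=0$. Moreover $\Lc(\rho)=0$ for some positive definite state $\rho$.
\end{assumption}

A reduced filter also has $q=0$, but it is not required to satisfy the rest of (P).

\subsection{Systems and their evolutions}

It is convenient to allow evolutions that do not preserve the trace. A \emph{system} is a finite-dimensional Hilbert space $X$ with operators $D_0,\dots,D_p$ and noise operators $L_1,\dots,L_m$. A \emph{subsystem} is a subspace invariant under all of them. On $\Bf(X)$ define $\Gc_j$ as before for $j\ge1$, and put
\[
\Gc_0(\rho)=D_0\rho+\rho D_0^*+\sum_bL_b\rho L_b^*,\qquad\Lambda=\Gc_0+\tfrac12\sum_{j=1}^p\Gc_j^2 .
\]
A \emph{schedule} $w$ is a finite list of pairs $(j_i,s_i)\in\{0,\dots,p\}\times\Rb$, with $s_i\ge0$ whenever $j_i=0$. It defines the CP map
\[
\Phi_w=e^{s_1\Gc_{j_1}}\cdots e^{s_n\Gc_{j_n}}.
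\]
In the absence of noise, $\Phi_w=\Ad V_w$ with $V_w=e^{s_1D_{j_1}}\cdots e^{s_nD_{j_n}}$. The stochastic flow $\Phi_t$ solves the Stratonovich equation $d\Phi_t=\Gc_0\Phi_t\,dt+\sum_j\Gc_j\Phi_t\circ dY^j_t$ and has expectation $e^{t\Lambda}$. Identifying $\Bf(X)$ with $X\otimes\overline X$ shows that these maps do not depend on the inner product.

A filter with $q=0$ extends from $\As$ to $\Bf(\Hc)$ if we precompose $\Kc_0$ with the projection onto the diagonal blocks. It then defines a system, in which the $L_b$ are Kraus operators of $\Kc_0$ and
\begin{equation}\label{eq:D0}
D_0=-iH-\tfrac12\sum_{j=1}^p(D_j^*D_j+D_j^2)-\tfrac12\sum_bL_b^*L_b.
\end{equation}
For this system $\Lambda=\Lc$ and $\Phi_t=\Ac_t$. Conversely, if a system satisfies $\Lambda^*(\one)=0$, then \eqref{eq:D0} defines a Hermitian $H$. In Lemma \ref{lem:strings} we may use $\Gc_0$ in place of $\Lc$, because the two lists generate the same algebra.

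The next lemma is standard for Lindblad generators \cite{BN}. The Appendix gives a proof.

\begin{lemma}\label{lem:sub}
In any system, let $\sigma,h\ge0$ satisfy $\Lambda(\sigma)=0$ and $\Lambda^*(h)=0$. Then $\ran\sigma$ and $\ker h$ are subsystems. If $\sigma$ and $h$ are both positive definite, the orthogonal complement of a subsystem for the inner product $\langle\cdot,h\,\cdot\rangle$ is a subsystem.
\end{lemma}

We shall use three classical facts.
\begin{itemize}
\item[(F1)] A real Lie algebra of matrices that acts completely reducibly on a complex space is the direct sum of its center and a semisimple ideal. Subalgebras and quotients of compact Lie algebras are compact. In particular, a noncompact simple Lie algebra has no nonzero homomorphism into a compact one \cite{Kn}.
\item[(F2)] If $x_0,\dots,x_p$ generate the Lie algebra of a connected Lie group, then the semigroup generated by the $e^{sx_j}$, $s\ge0$, has nonempty interior in that group \cite{JS}.
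\item[(F3)] A compact topological semigroup $\Gamma$ contains an idempotent $e$ such that $e\Gamma e$ is a compact group. A compact subsemigroup of a topological group is a group \cite{Nu}.
\end{itemize}

\subsection{The record algebra}

Let $\Ss_0=\Span\{\Tc_u^*(\one)\}\subseteq\Ss$, and call $\Bs=\alg(\Ss_0)$ the \emph{record algebra}. It does not depend on the observables. Let $\gf$ be the real Lie algebra generated by $D_0,\dots,D_p$. Then $\Ss_0$ is spanned by the operators $V^*V$, with $V$ in the connected group generated by $\gf$.

By Lemma \ref{lem:sub} and (P), $\Hc$ is an orthogonal sum of irreducible subsystems, so (F1) applies to $\gf$. Let $\sfr$ be the sum of the noncompact simple ideals of $\gf$, and let $n_j$ be the component of $D_j$ in $\sfr$.

\begin{proposition}\label{prop:struct}
Under (P) there is an orthogonal decomposition $\Hc=\bigoplus_kF_k\otimes G_k$ such that
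\begin{equation}\label{eq:split}
\Bs=\bigoplus_k\Bf(F_k)\otimes\one,\qquad D_j=\bigoplus_k\big(A_{j,k}\otimes\one+\one\otimes U_{j,k}\big),\quad j=0,\dots,p,
\end{equation}
with $U_{j,k}$ anti-Hermitian and $\tr A_{j,k}$ real. Moreover:
\begin{enumerate}
\item each system $(F_k;A_{0,k},\dots,A_{p,k})$ satisfies $\Lambda^*(\one)=0$;
\item $\sfr$ lies in $\Bs$ and acts irreducibly on each $F_k$, and $A_{j,k}=n_j|_{F_k}+a_{j,k}\one$ for a vector $a_k=(a_{j,k})_j\in\Rb^{p+1}$;
\item the $F_k$ with a given value $a_k=a$ are pairwise inequivalent under $\sfr$, and the projection $\Pi_a$ onto the sum of the corresponding blocks belongs to $\Ss_0$.
\end{enumerate}
In particular, $\sfr$ and the projections $\Pi_a$ generate the algebra $\Bs$.
\end{proposition}
\begin{proof}
As a vector space, an irreducible summand of $\Hc$ is a product $F\otimes G$. Here $\sfr$ acts irreducibly on $F$, the compact simple ideals act on $G$, and the center acts by scalars. Assign the real parts of these scalars to $F$ and their imaginary parts to $G$. For a suitable inner product on $G$ we obtain $D_j=A_j\otimes\one+\one\otimes U_j$, with $A_j$ as in (2) and $U_j$ anti-Hermitian.

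Relative to a product inner product, the original one is given by some $h>0$ with $\Lambda^*(h)=0$. Every Hermitian solution $h'$ of this equation is a multiple of $h$. Indeed, $h'-\lambda h$ is positive and singular for some $\lambda$, and its kernel is a subsystem by Lemma \ref{lem:sub}.

The positive semigroup $e^{t\Lambda^*}$ preserves $\Bf(F)\otimes\one$. By the Perron--Frobenius theorem, $\Lambda^*$ has a nonzero eigenvector $Y\otimes\one\ge0$. Pairing it with the compression of the faithful stationary state shows that its eigenvalue is zero. So $h$ is a multiple of $Y\otimes\one$. The original inner product is therefore a product, and (1) holds.

The same uniqueness argument shows that isomorphic systems $F$ are unitarily equivalent. Collecting them gives the decomposition of $D_j$ in \eqref{eq:split}, property (2), and the inequivalence in (3). Let $z_j$ be the central component of $D_j$. For $V=\exp\sum_js_jz_j$ we have $V^*V=\sum_ae^{2s\cdot a}\Pi_a$, so each $\Pi_a$ lies in $\Ss_0$.

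It remains to identify $\Bs$. Clearly $\Ss_0\subseteq\bigoplus_k\Bf(F_k)\otimes\one$. Let $u$ be a unitary commuting with $\Ss_0$. Then $VuV^{-1}$ is unitary for every $V$ in the group. The group thus acts boundedly on the span of this orbit, and (F1) shows that $u$ commutes with $\sfr$. It also commutes with the $\Pi_a$. By (2), (3) and Burnside's theorem, these operators generate $\bigoplus_k\Bf(F_k)\otimes\one$. The bicommutant theorem completes the proof.
\end{proof}

Once the Wedderburn decomposition of $\Bs$ is fixed, the condition $\tr A_{j,k}\in\Rb$ determines $A_{j,k}$ and $U_{j,k}$ from $D_j$. They can therefore be computed without decomposing $\gf$.

\subsection{The minimal size}

Put $f_k=\dim F_k$, $G=\bigoplus_kG_k$ and $U_j=\bigoplus_kU_{j,k}$. Let $\cf$ be the compact Lie algebra generated by $U_0,\dots,U_p$. Let $\Ms_{kl}\subseteq\Bf(G_l,G_k)$ be the smallest subspaces such that
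\[
\Ss\subseteq\Ms:=\bigoplus_{k,l}\Bf(F_l,F_k)\otimes\Ms_{kl}.
\]
Thus $\Ms_{kl}$ is spanned by the slices $(\omega\otimes\mathrm{id})(X_{kl})$, where $X\in\Ss$ and $\omega$ is a linear functional on $\Bf(F_l,F_k)$. We have $\one\in\Ms_{kk}$ and $\Ms_{lk}=\Ms_{kl}^*$. On the block $(k,l)$,
\begin{equation}\label{eq:block}
\Gc_j^*(Z\otimes Y)=(A_{j,k}^*Z+ZA_{j,l})\otimes Y-Z\otimes(U_{j,k}Y-YU_{j,l}).
\end{equation}
Since $\Ss$ is invariant, \eqref{eq:block} shows that each $\Ms_{kl}$ is a representation of $\cf$ under commutators.

Call a family of unitary representations $\pi_k$ of $\cf$, on spaces $\check G_k$, \emph{admissible} if for all $k,l$ the representation $\Ms_{kl}$ is equivalent to a subrepresentation of $\pi_k\otimes\overline{\pi_l}$, that is, of $\Bf(\check G_l,\check G_k)$. Each pair $(k,l)$ is tested separately, and no positivity condition is involved.

\begin{theorem}\label{thm:main}
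Under (P), for arbitrary observables,
\[
\dmin=\min\Big\{\sum_kf_k\dim\pi_k\ :\ (\pi_k)\text{ is admissible}\Big\}.
\]
Every admissible family gives an exact reduction on $\check\Hc=\bigoplus_kF_k\otimes\check G_k$, without unmonitored noise, with
\begin{equation}\label{eq:normal}
\check D_j=\bigoplus_k\big(A_{j,k}\otimes\one+\one\otimes\pi_k(U_j)\big),\qquad j=0,\dots,p.
\end{equation}
\end{theorem}

\begin{proof}[Proof of the construction]
By Proposition \ref{prop:struct}(1), the system \eqref{eq:normal} satisfies $\Lambda^*(\one)=0$, so it is a quantum filter. We must supply its observables and the channel.

Let $\Ms_{kk}^0$ be the traceless part of $\Ms_{kk}$, and let $\Ms^0_{kl}=\Ms_{kl}$ for $k\ne l$. We claim that there is an equivariant injection $\iota$ from $\bigoplus\Ms^0_{kl}$ into $\Bf(\bigoplus\check G_k)$ that preserves blocks and adjoints and has traceless diagonal blocks. For $k<l$ use admissibility, and for $k>l$ take adjoints. For $k=l$, both representations are complexifications of their Hermitian parts. Multiplicities in a real orthogonal representation are determined by its complexification, so the first Hermitian part embeds in the second. Removing one trivial summand from each gives an embedding of the traceless parts.

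Let $\gamma$ be the orthogonal projection onto $\ran\iota$, followed by $\iota^{-1}$. As in the structural physical approximation of \cite{HE}, we add a small multiple of this map to a depolarizing one:
\[
\varphi(Y)=\bigoplus_k\frac{\tr Y_{kk}}{\dim\check G_k}\,\one_{G_k}+\varepsilon\gamma(Y).
\]
The map $\varphi$ is unital and preserves blocks and adjoints. Its Choi matrix is supported on $\bigoplus_k\check G_k\otimes G_k$, and is positive definite there when $\varepsilon=0$. For small $\varepsilon>0$ it is therefore CP, with block-diagonal Kraus operators. Tensoring their blocks with $\one_{F_k}$ gives a UCP map $\Rc^*:\Bf(\check\Hc)\to\Bf(\Hc)$ that acts as $\mathrm{id}\otimes\varphi$ on each block.

Define $\theta:\Ms\to\Bf(\check\Hc)$ by
\[
\theta(Z\otimes\one_{G_k})=Z\otimes\one_{\check G_k},\qquad\theta(Z\otimes Y)=\varepsilon^{-1}Z\otimes\iota(Y)\quad(Y\in\Ms^0_{kl}).
\]
Then $\theta(\one)=\one$, and $\Rc^*\theta$ is the identity on $\Ms$. By \eqref{eq:block}, $\theta\Gc_j^*=\check\Gc_j^*\theta$. Hence \eqref{eq:exact} holds with $\check O_a=\theta(O_a)$.
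\end{proof}

\subsection{The lower bound}

Fix an arbitrary exact reduction, and regard it as a system on $\check\Hc$ with operators $\check D_j,\check L_b$. We shall extract from it an admissible family with $\sum_kf_k\dim\pi_k\le\dim\check\Hc$. The idea is to let the initializing channel evolve with the record. The valid channels form a compact set, and this will force $\sfr$ to act in the same way on both filters.

Make $\Bf(\Hc,\check\Hc)$ a system, with operators
\[
W\mapsto\check D_jW-WD_j,\qquad W\mapsto\check L_bW.
\]
Identify operators on this space with linear maps $\sigma:\Bf(\Hc)\to\Bf(\check\Hc)$, by letting $|W\rangle\langle W'|$ correspond to $\rho\mapsto W\rho W'^*$. Positive operators correspond to CP maps, and the range of such an operator is the span of the Kraus operators. We write $\Tr\sigma$ for the trace of the operator. For $\sigma,\tau\ge0$,
\begin{equation}\label{eq:Tr}
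\tr\sigma(\tau)\le\Tr\sigma\cdot\tr\tau .
\end{equation}
The generators of this system are $\sigma\mapsto\check\Gc_j\sigma-\sigma\Gc_j$. Its evolutions are therefore
\begin{equation}\label{eq:hom}
\Phi_w(\sigma)=\check\Phi_w\circ\sigma\circ\Ad V_w^{-1},\qquad\Phi_t(\sigma)=\check\Ac_t\circ\sigma\circ\Ac_t^{-1}.
\end{equation}
Both preserve complete positivity, since $\Ac_t=\Ad V_t$ with $V_t$ invertible.

Let $\Rf$ be the set of all channels $\Bf(\Hc)\to\Bf(\check\Hc)$ satisfying \eqref{eq:exact}. It is nonempty, compact and convex. Each generator maps the solutions of \eqref{eq:exact}, and those of its homogeneous version, to solutions of the homogeneous version. Hence $\Phi_w$, $\Phi_t$ and $e^{t\Lambda}$ all preserve $\Rf$.

\begin{lemma}\label{lem:kraus}
There is $\sigma_0\in\Rf$ whose Kraus operators span a subsystem $\Ws$ with the following properties. It is a direct sum of irreducible subsystems. The maps $\Phi_w$ are uniformly bounded on $\Bf(\Ws)$. On $\Bf(X)$, for each nonzero subsystem $X\subseteq\Ws$, every $\Phi_w$ has spectral radius one.
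\end{lemma}
\begin{proof}
Ces\`aro averaging gives $\sigma_0\in\Rf$ with $\Lambda(\sigma_0)=0$. Its range $\Ws$ is a subsystem by Lemma \ref{lem:sub}. Since $\sigma_0$ is positive definite on $\Ws$ and its orbit stays in $\Rf$, the maps $\Phi_w$ and $e^{t\Lambda}$ are uniformly bounded on $\Bf(\Ws)$.

Fix a nonzero subsystem $X\subseteq\Ws$. Let $\Omega$ be the set of $\sigma\ge0$ that are supported on $X$ and dominated by some element of $\Rf$. This set is compact, contains nonzero elements, and is preserved by $\Phi_t$. Let $\mu>0$ be the maximum of $\tr\sigma(\rho)$ over $\sigma\in\Omega$ and states $\rho$, and fix a maximizing pair. By \eqref{eq:hom},
\[
\tr\check\Ac_t(\sigma(\rho))=\tr\big[\Phi_t(\sigma)(\Ac_t\rho)\big]\le\mu\tr\Ac_t(\rho).
\]
Both sides have $\mathbb Q$-expectation $\mu$, so equality holds almost surely. Lemma \ref{lem:strings} gives the same equality for every schedule. By \eqref{eq:Tr}, and after taking expectations in the stochastic case,
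\begin{equation}\label{eq:nodecay}
\Tr\Phi_w(\sigma)\ge\mu,\qquad\Tr e^{t\Lambda}(\sigma)\ge\mu\qquad\text{for all }w,t.
\end{equation}
The powers of $\Phi_w$ on $\Bf(X)$ are thus bounded and do not tend to zero. So its spectral radius is one.

Within the system $\Ws$, let $h$ be the Ces\`aro limit of $e^{t\Lambda^*}(\one)$. Its kernel is a subsystem. If the kernel were nonzero, \eqref{eq:nodecay} would give $\sigma$ supported there with $\Tr(h\sigma)>0$, which is absurd. So $h>0$, and Lemma \ref{lem:sub} shows that $\Ws$ is completely reducible.
\end{proof}

The \emph{noise algebra} of a system is the smallest unital algebra that contains the $L_b$ and is stable under commutators with the $D_j$. The next lemma says that, outside its noise algebra, each summand of $\Ws$ evolves unitarily. It is related to the theorem of Protasov and Voynov \cite{PV} on matrix semigroups with constant spectral radius.

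\begin{lemma}\label{lem:factor}
Let $X$ be an irreducible system whose maps $\Phi_w$ are uniformly bounded and have spectral radius one. Then $X=X_1\otimes X_2$ as a vector space, the noise algebra is $\one\otimes\Bf(X_2)$, and $D_j=D_j'\otimes\one+\one\otimes D_j''$. The $D_j'$ are traceless, and they are anti-Hermitian for a suitable inner product on $X_1$.
\end{lemma}
\begin{proof}
Conjugation by $e^{sD_j}$ is an automorphism of the noise algebra $\Ns$, so it preserves the radical of $\Ns$. The radical applied to $X$ is then a proper subsystem, and hence zero. The minimal central idempotents of $\Ns$ are fixed by these one-parameter groups, so Schur's lemma shows that there is only one. Thus $\Ns=\one\otimes\Bf(X_2)$ for some factorization of $X$. Derivations of $\Ns$ are inner, which gives the splitting of $D_j$, and we may take $D_j'$ traceless. The $D_j'$ act irreducibly on $X_1$, and $\Phi_w=\Ad V_w'\otimes\Phi_w''$.

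Take a composition series of $\Bf(X_2)$ under the generators $\Gc_j''$, and let $Z_w^{(i)}$ be the map induced by $\Phi''_w$ on its $i$th factor. The maps $\Ad V_w'\otimes Z_w^{(i)}$ are uniformly bounded. We claim that for some $i$ they all have spectral radius one. Otherwise choose, for each $i$, a schedule $w_i$ that has smaller spectral radius on the $i$th factor. For large $n$, the concatenation $w=w_1^nw_2^n\cdots$ has norm less than one on every factor. Then $\spr\Phi_w<1$, a contradiction. Fix such an $i$ and omit it from the notation, so that
\begin{equation}\label{eq:spr}
(\spr V_w')^2\spr Z_w=1\qquad\text{for all }w.
\end{equation}

Let $\mathfrak l$ be the real Lie algebra generated by the infinitesimal generators of the pairs $(V_w',Z_w)$. It acts irreducibly on each of the two spaces. By (F1) and Schur's lemma, it is the sum of a semisimple ideal and a center made of scalar pairs $(0,\zeta)$; the first scalar vanishes because the $D_j'$ are traceless. By (F2), some $(V_w',Z_w)$ is interior to the semigroup of all such pairs. So $(V_w',e^{s\zeta}Z_w)$ belongs to the semigroup for small real $s$, and \eqref{eq:spr} gives $\operatorname{Re}\zeta=0$.

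It follows that $|\det Z_w|=1$, and hence $\|Z_w\|\ge1$, for every $w$. The $V_w'$ are therefore uniformly bounded. They have determinant one, so their closure is a compact group by (F3). This group preserves an inner product.
\end{proof}

Give $\Ws\otimes\Hc$ the operators $D_j\otimes\one+\one\otimes D_j$ and $L_b\otimes\one$, where each factor carries its own system operators.

\begin{lemma}\label{lem:module}
Every subsystem of $\Ws\otimes\Hc$ is invariant under $\one\otimes\Bs$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:struct}, it suffices to treat $\sfr$ and the projections $\Pi_a$.

Let $\Ns$ be the noise algebra of $\Ws$. Let $\hf\subseteq\Bf(\Ws)\oplus\gf$ be the real Lie algebra generated by the pairs $(D_j,D_j)$ and by $\Ns\oplus0$. For $(y,x)\in\hf$, the operator $y\otimes\one+\one\otimes x$ preserves all subsystems. The projection $\mathrm{pr}:\hf\to\gf$ is onto.

For an irreducible summand $X=X_1\otimes X_2$ of $\Ws$, let $\hf_X$ be the ideal of pairs with $y|_X=0$. Lemma \ref{lem:factor} gives a homomorphism $\hf\to\mathfrak{su}(X_1)$ with kernel $\hf_X+(\Ns\oplus0)$. So $\gf/\mathrm{pr}(\hf_X)$ is compact, and $\mathrm{pr}(\hf_X)\supseteq\sfr$ by (F1). The commutator of two ideals lies in their intersection, and $[\sfr,\sfr]=\sfr$. Hence $\mathrm{pr}(\bigcap_X\hf_X)\supseteq\sfr$, where $X$ runs over the finitely many summands. This says that $0\oplus\sfr\subseteq\hf$, so every subsystem is invariant under $\one\otimes\sfr$.

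A subsystem therefore remains a subsystem when we replace $D_j$ on $\Hc$ by
\[
D_j-n_j=\bigoplus_k(a_{j,k}\one+\one\otimes U_{j,k}).
\]
In the modified system, the operators on $X_1\otimes F_k\otimes G_k$ are anti-Hermitian up to the scalars $a_{j,k}$. Decompose this space into irreducible pieces $X_3$. Each $X_3\otimes X_2$ is irreducible, since its noise algebra is $\one\otimes\Bf(X_2)$. Also $\spr\Phi''_w=1$, because $V'_w$ is unitary. So the schedule $(j,1)$ has spectral radius $e^{2a_{j,k}}$ on $\Bf(X_3\otimes X_2)$.

The modified system is thus completely reducible, and summands with different vectors $a_k$ are inequivalent. Each $\one\otimes\Pi_a$ is then a sum of isotypic projections, and so it preserves every subsystem.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
\emph{Factoring out the record algebra.} The map $W\otimes\psi\mapsto W\psi$ intertwines the system operators of $\Ws\otimes\Hc$ and $\check\Hc$. Its image $\check\Hc_0$ is a subsystem, and its kernel is $\Bs$-invariant by Lemma \ref{lem:module}. So $\Bs$ acts on $\check\Hc_0$ by $b\cdot W\psi=Wb\psi$. As a vector space, therefore,
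\begin{equation}\label{eq:dim}
\check\Hc_0=\bigoplus_kF_k\otimes\check X_k,\qquad\text{and so}\qquad\sum_kf_k\dim\check X_k\le\dim\check\Hc .
\end{equation}
Give $\check\Hc_0$ the corresponding product inner product. Observables are treated as sesquilinear forms, so this change does not affect any expectation value.

Every $W\in\Ws$ intertwines the two actions of $\Bs$, and so $W=\bigoplus_k\one\otimes W_k$. The operators $\check L_b$ and $\check D_j-\bigoplus_kA_{j,k}\otimes\one$ commute with $\Bs$ on $\check\Hc_0$, because their counterparts on $\Ws\otimes\Hc$ do. They define a system on $\check X=\bigoplus_k\check X_k$ with block-diagonal operators. Denote its CP maps by $\Psi_w$. Denote by $U_w$ the unitaries that schedules produce from the $U_j$.

For $\sigma\in\Rf$ supported on $\Ws$, replacing each Kraus operator $W$ by $\bigoplus_kW_k$ gives a CP map $\hat\sigma:\Bf(G)\to\Bf(\check X)$. As in \eqref{eq:hom},
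\begin{equation}\label{eq:hat}
\widehat{\Phi_w(\sigma_0)}=\Psi_w\circ\hat\sigma_0\circ\Ad U_w^{-1}.
\end{equation}
The operator $\hat\sigma_0(\one)$ is positive definite, by the definition of $\check\Hc_0$. Evaluating \eqref{eq:hat} at $\one$ thus shows that the $\Psi_w$ are uniformly bounded.

By \eqref{eq:exact}, for each $O\in\Ss$ there is one operator $\check O$ with $\sigma^*(\check O)=O$ for all $\sigma\in\Rf$. Take slices. For each $Y\in\Ms_{kl}$ we obtain $\check Y\in\Bf(\check X_l,\check X_k)$ with $\hat\sigma^*(\check Y)=Y$ for all $\sigma\in\Rf$ supported on $\Ws$. Let $\Gamma$ be the closure of the set of pairs $(\Psi_w^*,U_w^*)$. It is a compact semigroup, and \eqref{eq:hat} gives
\begin{equation}\label{eq:inter}
\hat\sigma_0^*\Psi(\check Y)=uYu^*\qquad\text{for all }(\Psi,u)\in\Gamma .
\end{equation}

\emph{Removing the noise.} By (F3), the projection of $\Gamma$ to its second component is a compact group $C$, whose Lie algebra contains $\cf$. Also by (F3), there is an idempotent $e=(\Ec,\one)\in\Gamma$ for which $\hat C=e\Gamma e$ is a compact group. It maps onto $C$. It is a Lie group, because it acts faithfully on $\ran\Ec\oplus G$. A surjection of compact Lie algebras splits, so we may fix a lift of $\cf$ to the Lie algebra of $\hat C$.

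Let $h$ be the Haar average of $\Psi(\one)$ over $\hat C$. It is positive, block-diagonal and $\hat C$-invariant. There is a constant $\lambda$ with $\Psi(\one)\le\lambda\one$ on $\hat C$. Applying the group inverse of $\Psi$ and averaging gives $\Ec(\one)\le\lambda h$. So all of $\ran\Ec$ is supported on $\ran h$. The maps
\[
\tilde\Psi(Y)=h^{-1/2}\Psi(h^{1/2}Yh^{1/2})h^{-1/2},\qquad Y\in\Bf(\ran h),
\]
are UCP, preserve blocks, fix the block projections, and compose as the $\Psi$ do.

Apply Lemma \ref{lem:idem} to $\tilde\Ec$, and let $P$ be its support. The map $Y\mapsto Ph^{-1/2}Yh^{-1/2}$ identifies $\ran\Ec$, block by block, with a $*$-algebra on $\ran P=\bigoplus_k\check G_k$, where $\check G_k\subseteq\check X_k$. The group $\hat C$ acts on this algebra by UCP maps with UCP inverses, hence by $*$-automorphisms.

Each $*$-derivation of this algebra is implemented by a unique anti-Hermitian element that is traceless in every simple summand. Our lift therefore gives a unitary representation of $\cf$ on $\ran P$. It commutes with the block projections, so it is a sum of representations $\pi_k$ on the $\check G_k$. The $(k,l)$ block of $\ran\Ec$ is then a subrepresentation of $\pi_k\otimes\overline{\pi_l}$.

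Inside that block, take the span of the operators $\Psi(\check Y)$, with $(\Psi,u)\in\hat C$ and $Y\in\Ms_{kl}$. It is $\hat C$-invariant, and by \eqref{eq:inter} the map $\hat\sigma_0^*$ sends it equivariantly onto $\Ms_{kl}$. A quotient of a unitary representation is equivalent to a subrepresentation. So $(\pi_k)$ is admissible, and \eqref{eq:dim} gives $\sum_kf_k\dim\pi_k\le\dim\check\Hc$.
\end{proof}

\subsection{Self-adjoint measurement operators}

For the continuous measurement of observables, the formula involves only frequencies. For finite real multisets $E,E'$, let $E-E'$ be the multiset of all $|E||E'|$ differences.

\begin{corollary}\label{cor:sa}
Let $q=0$, $\Kc_0=0$ and $D_j=D_j^*$ for $j=1,\dots,p$. The Hamiltonian and the observables are arbitrary. Then (P) holds. Write $U_{0,k}=-iH_k$, and let $\Omega_{kl}$ be the multiset of eigenvalues of $Y\mapsto H_kY-YH_l$ on $\Ms_{kl}$. Then
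\[
\dmin=\min\Big\{\sum_kf_k|E_k|\ :\ \Omega_{kl}\subseteq E_k-E_l\text{ as multisets, for all }k,l\Big\}.
\]
\end{corollary}
\begin{proof}
The maximally mixed state is stationary, so (P) holds. For $j\ge1$ we have $2D_j=\Gc_j^*(\one)\in\Bs$, so $U_{j,k}$ is an imaginary scalar. It is zero because $D_j$ has real trace on each block. Thus $\cf=\Rb U_0$. If $U_0\ne0$, a unitary representation of $\cf$ is a multiset of energies, and Theorem \ref{thm:main} gives the formula. If $U_0=0$, all frequencies vanish, and replacing every energy by zero shows that the two minima agree.
\end{proof}

\begin{remark}
A detection efficiency $\eta_j\in(0,1]$ multiplies $\Gc_j$ in \eqref{eq:zakai} by $\sqrt{\eta_j}$. If the reduced filter is required to have the same efficiencies, \eqref{eq:exact} is unchanged, and so is $\dmin$. We make no claim about reduced filters with other efficiencies.
\end{remark}

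\section{Linear dimension and quantum size}\label{sec:growth}

Theorem \ref{thm:main} lets us measure the cost of insisting on a quantum filter rather than a linear one.

\begin{theorem}\label{thm:growth}
There is a universal constant $c$ such that every filter satisfying (P) has $\dmin\le c^\kappa$. For each $\kappa\ge2$, some filter satisfying (P) has $\dmin=2^{\lfloor\kappa/2\rfloor}$.
\end{theorem}
\begin{proof}
Put $f=\sum_kf_k$. Let every $\pi_k$ be the direct sum of the trivial representation and all the $\Ms_{lm}$. This family is admissible, and $\dim\Ms_{lm}\le\kappa f_lf_m$. Hence $\dmin\le f(1+\kappa f^2)$, and it remains to bound $f$. We use standard facts on roots and weights \cite{Kn}.

Write the complexification of $\sfr$ as a sum of simple ideals $\sfr_i$ of ranks $r_i$. Choose a maximally split Cartan subalgebra and an order compatible with the restricted roots. Let $\vartheta_i$ be the highest root of $\sfr_i$, with root vector $e_i$. For a representation $X$, let $\ell_i(X)$ be the largest $\ell$ with $e_i^\ell\ne0$ on $X$. If $X$ is irreducible of highest weight $\nu$, then $\ell_i(X)=\langle\nu,\vartheta_i^\vee\rangle$. The algebra $\sfr$ acts on $\Hc$, and it acts on $\Ss_0$ by $Z\mapsto-x^*Z-Zx$. Put $\ell_i=\ell_i(\Ss_0)$.

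We first show that $\ell_i(\Hc)\le\ell_i$. The vectors $e_i$ and $\bar e_i$ lie in the complexification of a highest restricted root space of a noncompact simple ideal. That space is abelian and acts nilpotently. If $e_i^\ell\ne0$ on $\Hc$, then $x^\ell\ne0$ for some $x=\alpha e_i+\bar\alpha\bar e_i\in\sfr$. The polynomial $s\mapsto e^{sx^*}e^{sx}$, with values in $\Ss_0$, then has degree at least $2\ell$. On the other hand, $\Ss_0$ is the complexification of a real representation. So $e_i^{\ell_i+1}=\bar e_i^{\,\ell_i+1}=0$ on $\Ss_0$, and hence $x^{2\ell_i+1}=0$ there. This gives $\ell\le\ell_i$.

For a dominant weight $\nu$, let $|\nu|_i$ be the sum of its coefficients on the fundamental weights of $\sfr_i$. The coefficients of $\vartheta_i^\vee$ on the simple coroots lie between $1$ and $6$, so
\[
|\nu|_i\le\langle\nu,\vartheta_i^\vee\rangle\le6|\nu|_i .
\]
Weyl's dimension formula is a polynomial in the coefficients of $\nu$, with nonnegative coefficients and constant term one. Each fundamental representation of $\sfr_i$ has dimension at least $r_i+1$. So the irreducible representation of highest weight $\nu$ has dimension at least $1+\sum_ir_i|\nu|_i$. Summing over the irreducible summands of $\Ss_0$ gives $\sum_ir_i\ell_i\le6\kappa$.

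Let $T_i$ be the sum of the trivial and the fundamental representations of $\sfr_i$. For the classical types $\dim T_i\le2^{2r_i+2}$, and there are five exceptional types. So $\dim T_i\le c_0^{r_i}$ for a universal $c_0$. The highest weight $\nu$ of each $F_k$ satisfies $|\nu|_i\le\ell_i$. Hence $F_k$ occurs in $\bigotimes_iT_i^{\otimes\ell_i}$, which has dimension at most $c_0^{6\kappa}$. By Proposition \ref{prop:struct}(3), the vectors $a_k$ take at most $\kappa$ values, and the $F_k$ sharing a value are inequivalent. Therefore $f\le\kappa c_0^{6\kappa}$, which proves the upper bound.

For the second statement put $p=\kappa-1$ and $H=0$. Let $D_1,\dots,D_p$ be the first $p$ Jordan--Wigner operators on $\lceil p/2\rceil$ qubits, and take them as the observables too. They are Hermitian and satisfy $\{D_j,D_l\}=2\delta_{jl}\one$. Then $D_0=-p\one$, and $\Ss=\Ss_0=\Span\{\one,D_1,\dots,D_p\}$ has dimension $\kappa$. The record algebra is the complex Clifford algebra. It has one block of size $2^{p/2}$ if $p$ is even, and two blocks of size $2^{(p-1)/2}$ if $p$ is odd. Theorem \ref{thm:main} gives $\dmin=\sum_kf_k=2^{\lfloor\kappa/2\rfloor}$.
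\end{proof}

Some assumption on the filter is needed for such a bound. The complex positive semidefinite rank $\operatorname{rk}_{\rm psd}M$ of a nonnegative matrix $M$ is the least $d$ such that $M_{ij}=\tr[\rho_iE_j]$ with positive semidefinite complex $d\times d$ matrices $\rho_i,E_j$. It is a familiar lower bound on quantum dimension \cite{FGPRT}.

\begin{proposition}\label{prop:count}
For every row-stochastic matrix $M$ there is a counting filter with $\kappa=1+\operatorname{rank}M$ and $\dmin=1+\operatorname{rk}_{\rm psd}M$. In particular, $\dmin$ is unbounded on counting filters with $\kappa=4$.
\end{proposition}
\begin{proof}
Let $\Hc$ have orthonormal basis $e_i,g_i$, indexed by the rows of $M$. Take $H=0$, $p=0$, $\Kc_0=0$, and $\Kc_j=\Ad C_j$ with $C_j=\sum_i\sqrt{M_{ij}}\,|g_i\rangle\langle e_i|$. Put $O_j=C_j^*C_j$. Then
\begin{equation}\label{eq:count}
\Kc_j^*(\one)=O_j,\qquad\Kc_l^*(O_j)=0,\qquad\Lc^*(O_j)=-O_j\qquad(j,l\ge1),
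\end{equation}
which gives the value of $\kappa$.

In an exact reduction, put $E_j=\check\Kc_j^*(\one)$ and $\rho_i=\Rc(|e_i\rangle\langle e_i|)$. By \eqref{eq:exact}, $\tr[\rho_iE_j]=M_{ij}$, and all the $E_j$ vanish on the support of $\Rc(|g_1\rangle\langle g_1|)$. Compressing to the complement of that support proves the lower bound.

Conversely, take a factorization of least size $d$. After a congruence we have $\sum_jE_j=\one$, and then the $\rho_i$ are states. On $\Cb^d\oplus\Cb g$ put $\check H=0$, $\check\Kc_0=0$, $\check\Kc_j(\rho)=\tr[E_j\rho]\,|g\rangle\langle g|$ and $\check O_j=E_j$. Let $\Rc$ measure in the given basis, and prepare $\rho_i$ on outcome $e_i$ and $|g\rangle\langle g|$ on outcome $g_i$. The reduced filter satisfies \eqref{eq:count} and $\Rc^*(E_j)=O_j$, so \eqref{eq:exact} holds.

The slack matrix of a generic polygon with $v$ vertices has rank three, and its real positive semidefinite rank is at least $(2v)^{1/4}$ \cite{GRT}. The complex rank is at least half of the real one, and normalizing the rows changes neither.
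\end{proof}

\section{Illustrative applications}\label{sec:ex}

\subsection{Non-demolition measurement of a spin ensemble}

Consider $N$ qubits with $J_z=\frac12\sum_i\sigma_z^{(i)}$, one homodyne channel $D_1=J_z$, and $H=\omega J_z$. The observables are $J_z$ and the Hermitian and anti-Hermitian parts of the transverse spin $T=\sum_ic_i\sigma_+^{(i)}$, with weights $c_i>0$. Let $P_m$ be the spectral projections of $J_z$, and put $T_m=P_{m+1}TP_m$. Each $T_m$ is an eigenvector of $\Gc_0^*$, and $\Gc_1^*(T_m)=(2m+1)T_m$. Hence
\[
\Ss=\Span\{P_m,T_m,T_m^*\},\qquad\Bs=\Span\{P_m\},\qquad\kappa=3N+1.
\]
All the $f_m$ equal one. The nonempty frequency multisets are $\Omega_{mm}=\{0\}$ and $\Omega_{m\pm1,m}=\{\pm\omega\}$. Taking $E_m=\{\omega m\}$ in Corollary \ref{cor:sa} gives $\dmin=N+1$.

\emph{Distinct weights.} We have $[T,T^*]=\sum_ic_i^2\sigma_z^{(i)}$. Its repeated commutators with $T$ give multiples of $\sum_ic_i^{2n+1}\sigma_+^{(i)}$ for all $n\ge0$. By the Vandermonde determinant, $\alg(\Ss)$ contains each $\sigma_+^{(i)}$, so it equals $\Bf(\Hc)$. The filter of \cite{GPT} has size $2^N$, compared with $N+1$.

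\emph{Equal weights.} Now $\alg(\Ss)$ has one block for each total spin $j$, so the filter of \cite{GPT} has size $\sum_j(2j+1)=\lfloor(N+2)^2/4\rfloor$. The single block $j=N/2$ is sufficient. To see this, let $\theta_m\in[0,1]$ be the ratio of the matrix element of $T_m$ in spin $j$ to that in spin $N/2$. The symmetric matrix with entries $t_{mm'}=\prod_{m\le n<m'}\theta_n$, for $-j\le m\le m'\le j$, is the correlation matrix of a Gaussian Markov chain. Compression to $|m|\le j$, followed by entrywise multiplication by $t$, is therefore UCP. It recovers the spin-$j$ block of every element of $\Ss$ from the top block.

Theorem \ref{thm:env} thus gives a reversible reduction of size $N+1$. Unmonitored dephasing of each qubit at a common rate leaves $\Ss$ unchanged, so the same conclusion holds in its presence.

\subsection{A large spin coupled to a measured qubit}

On $\Cb^2\otimes\Cb^{2J+1}$, with $J\ge\frac12$, take $D_1=\sigma_z\otimes\one$ and $H=\sigma_z\otimes J_z$. The observables are $D_1$ and $\one\otimes J_x$. With $P_\pm$ the eigenprojections of $\sigma_z$,
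\[
\Ss=\Span\{P_\pm\otimes\one,\ P_\pm\otimes J_x,\ P_\pm\otimes J_y\},\qquad\kappa=6 .
\]
The algebra $\alg(\Ss)$ has two blocks of size $2J+1$. Neither can be deleted, since both $P_\pm\otimes\one$ lie in $\Ss$. The filter of \cite{GPT} has size $4J+2$, and by Theorem \ref{thm:env} no reversible reduction is smaller.

On the other hand, $f_\pm=1$, $\Omega_{++}=\Omega_{--}=\{0,1,-1\}$, and $\Omega_{+-}$ is empty. Corollary \ref{cor:sa}, with $E_\pm=\{0,1\}$, gives $\dmin=4$ for every $J$. So reversibility can cost an unbounded factor.

\section{Conclusion and outlook}

The reduction of \cite{GPT} can always be carried out on the $C^*$-envelope of the observable space, and no reversible reduction is smaller. For perfect homodyne detection with a faithful stationary state, we have found the optimum without that restriction. The record algebra must be retained in full, while the rest of the system matters only through finitely many representations of a compact Lie algebra. In this class, adding unmonitored noise to the reduced filter never lowers the minimal size.

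These results have limits. The lower bounds use complete positivity of the initial map and its validity for all initial states. The readout operators in Theorem \ref{thm:main} can have large norm, so the reduced filter must be initialized through $\Rc$. We have not given an efficient algorithm for the minimization in that theorem. It would be interesting to determine $\dmin$ for perfect homodyne filters with transient states, to treat a prescribed initial state, and to find the best constant in Theorem \ref{thm:growth}.

\appendix
\section{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:idem}]
We have $\Ec(X)=\Ec(PX)=\Ec(XP)$ for all $X$, and $\Ec$ is faithful on operators supported on $P$. For $X\in\ran\Ec$, the Schwarz inequality gives $X^*X=\Ec(PX)^*\Ec(PX)\le\Ec(X^*PX)$. Hence
\[
PX^*PXP\le PX^*XP\le P\,\Ec(X^*PX)P .
\]
The two ends have the same image under $\Ec$, so both inequalities are equalities. The first gives $(\one-P)XP=0$. Applying this also to $X^*$ shows that $P$ commutes with $X$. The second then gives $(PX)^*(PX)\in P\ran\Ec$, and polarization shows that $P\ran\Ec$ is closed under products. Finally, $\Ec(PX)=X$.
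\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Write $\Lambda(\rho)=K\rho+\rho K^*+\sum_ZZ\rho Z^*$. Here $K=D_0+\frac12\sum_{j\ge1}D_j^2$, and $Z$ runs over $D_1,\dots,D_p,L_1,\dots,L_m$. The subsystems are the subspaces invariant under $K$ and all the $Z$.

If $h\psi=0$, then $0=\langle\psi,\Lambda^*(h)\psi\rangle=\sum_Z\|h^{1/2}Z\psi\|^2$. So $hZ\psi=0$, and then $0=\Lambda^*(h)\psi=hK\psi$. Thus $\ker h$ is a subsystem. In the same way $\ker\sigma$ is invariant under $K^*$ and the $Z^*$, so $\ran\sigma$ is a subsystem.

For the last claim, change the inner product so that $h=\one$. Let $P$ project onto a subsystem and put $Q=\one-P$. Invariance gives $\Lambda^*(Q)=Q\Lambda^*(Q)Q$. Since $\Lambda^*(P)=-\Lambda^*(Q)$,
\[
\Lambda^*(P)=Q\Lambda^*(P)Q=\sum_ZQZ^*PZQ\ge0 .
\]
Its pairing with $\sigma>0$ vanishes, so $PZQ=0$, and $P$ commutes with every $Z$. It therefore commutes with $K+K^*=-\sum_ZZ^*Z$. Together with $QKP=0$, this gives $PKQ=0$.
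\end{proof}

\end{document}
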